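# Smooth contact shape optimization with active control of the contact pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shape optimization of a plane elastic body which rests on a rigid foundation and is clamped away from the contact zone. The coefficients and loads are smooth, and the shapes are Lipschitz graphs. In the frictionless case we construct, for any target pressure, a $C^1$ cost functional lying within the factors $1\pm\varepsilon$ of the least squares functional in the $H^{-1/2}$-norm. Its composition with the exact solution of the contact problem is continuously Fréchet differentiable at all shapes and for all loads.

Here $C^1$ cannot be replaced by $C^2$. At a smooth shape with inactive design constraints, a $C^2$ functional with this differentiability property depends on the pressure only through the reciprocal energy. With a smooth positive friction bound, and coupled normal and tangential responses, it does not depend on the contact stress at all.

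*Keywords:* shape optimization, contact problems, reciprocal energy, differentiability of cost functionals

*MSC 2020:* 49Q10, 49Q12, 49J40, 74M15

## Introduction

The solution of a contact problem is in general only directionally differentiable with respect to the shape of the body (see [8], [11]). For the obstacle problem, Gâteaux differentiability of the solution map is equivalent to strict complementarity ([10], Lemma 2.6). The usual remedies are to penalize the state inequality [7] or to work with generalized derivatives [3], [10].

A third possibility is to choose the cost functional so that it cancels the kinks of the state. If the aim is to design the contact pressure, two properties are desirable:

(a) *active control:* the functional measures the distance of the pressure from a prescribed distribution;

(b) *smoothness:* the cost is a continuously differentiable function of the shape, whatever the load.

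The total potential energy, proposed in [1], has property (b) but not (a). Haslinger and Klarbring [5] obtained (a) by a least squares functional in the dual trace norm. For the zero target this functional is the reciprocal energy, and Haslinger [4, Section 4] proved that its discrete frictionless version has property (b). These smoothness results rest on the fact that the cost is the optimal value of the state problem. They do not tell us whether (a) and (b) can hold together.

We show that they can, and that the answer depends on the regularity required of the functional. The assumptions are those of the abstract and are listed in Section 1.

- Without friction, every continuous cost functional is a uniform limit of $C^1$ functionals with property (b). The least squares functional can be approximated with an arbitrarily small *relative* error (Theorem 3.1).
- At smooth shapes with inactive design constraints, the only $C^2$ functionals with property (b) are functions of the reciprocal energy (Theorem 4.1). Thus the continuous counterpart of the result of [4] is the best possible one in this class.

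We are not aware of earlier results of either type.

Section 1 recalls the reciprocal formulation. Section 2 relates (b) to an orthogonality condition on the gradient of the functional. The construction is carried out in Section 3. Section 4 treats $C^2$ functionals, including the case of a given friction.

## 1. Reciprocal variational formulation and cost functionals

We use the model of [4]. Let $\hat\Omega=(a,b)\times(0,\gamma)$, $0<C_0<\gamma$, $C_1>0$, and
$$\mathscr U_{ad}=\{\alpha\in W^{1,\infty}(a,b)\mid 0\le\alpha\le C_0,\ |\alpha'|\le C_1\}.$$
The body $\Omega(\alpha)$ is the part of $\hat\Omega$ above the graph $\Gamma(\alpha)$ of $\alpha$. It is the image of $\hat\Omega$ under
$$F_\alpha(x_1,x_2)=\big(x_1,\ \alpha(x_1)+(1-\alpha(x_1)/\gamma)x_2\big).$$
It is clamped on $\Gamma_u(\alpha)=F_\alpha(\hat\Gamma_u)$ and supported by the half-plane $x_2\le0$. Throughout we suppose that:

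- $\hat\Gamma_u\subset\partial\hat\Omega$ is a non-empty finite union of open segments at a positive distance from the bottom side;
- the elasticity coefficients $c_{ijkl}$ are $C^\infty$ on the closure of $\hat\Omega$, symmetric and uniformly positive definite;
- a *load* consists of a body force which is $C^\infty$ on the closure of $\hat\Omega$ and a traction which is $C^\infty$ on each of the three remaining closed sides.

Friction is absent until Theorem 4.2. We call $\alpha$ an *interior smooth shape* if $\alpha\in C^\infty([a,b])$, $0<\alpha<C_0$ and $|\alpha'|<C_1$ on $[a,b]$.

Let $V=H^{1/2}(a,b)$, with the scalar product $(\cdot,\cdot)$ given by
$$\|\varphi\|^2=\int_a^b\varphi^2\,dx+\int_a^b\!\!\int_a^b\frac{|\varphi(x)-\varphi(y)|^2}{|x-y|^2}\,dx\,dy .$$
The dual space $V'$ has the norm $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. Put
$$V_+=\{\varphi\in V\mid\varphi\ge0\},\qquad \Lambda=\{\lambda\in V'\mid\langle\lambda,\varphi\rangle\ge0\ \ \forall\varphi\in V_+\},$$
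$$N(\lambda)=\{\varphi\in V_+\mid\langle\lambda,\varphi\rangle=0\},\qquad\lambda\in\Lambda .$$
We shall use the following standard facts:

- $\|\varphi^\pm\|\le\|\varphi\|$;
- the embeddings $W^{1,\infty}\subset V$ and $L^2\subset V'$ are compact;
- $C_0^\infty(a,b)$ is dense in $V$ and in $V'$;
- smooth positive functions are dense in $\Lambda$.

Let $a_\alpha$ be the elastic bilinear form on $\Omega(\alpha)$, and let $(\operatorname{tr}_\alpha u)(x)=u_2(x,\alpha(x))$. For $\lambda\in V'$ set $G_\alpha\lambda=\operatorname{tr}_\alpha u$, where $u$ vanishes on $\Gamma_u(\alpha)$ and satisfies $a_\alpha(u,y)=\langle\lambda,\operatorname{tr}_\alpha y\rangle$ for all $H^1$ fields $y$ vanishing there. Write
$$\|\lambda\|_{-1/2,\alpha}^2=\langle\lambda,G_\alpha\lambda\rangle,\qquad S_\alpha=G_\alpha^{-1},\qquad s_\alpha(\varphi,\psi)=\langle S_\alpha\varphi,\psi\rangle,\qquad |\varphi|_\alpha^2=s_\alpha(\varphi,\varphi).$$
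The form $s_\alpha$ is symmetric. By the uniform Korn and trace inequalities (see [4, (1.11)]), there are $m,M>0$ such that
$$m\|\varphi\|^2\le|\varphi|_\alpha^2\le M\|\varphi\|^2\qquad\forall\varphi\in V,\ \alpha\in\mathscr U_{ad}.\tag{1.1}$$

Let $q_\alpha=-\alpha-\operatorname{tr}_\alpha u_L$, where $u_L$ is the displacement caused by the load in the absence of the foundation. According to the reciprocal formulation, the contact pressure is the unique $\lambda(\alpha)\in\Lambda$ such that
$$w(\alpha):=G_\alpha\lambda(\alpha)-q_\alpha\in N(\lambda(\alpha)).\tag{1.2}$$
The function $w(\alpha)$ is the gap after the deformation.

Cost functionals are defined on $Z=\mathscr U_{ad}\times\Lambda$. Derivatives are Fréchet derivatives relative to this convex set, in the norm of $W^{1,\infty}\times V'$. In particular, $D_\lambda E(z)\in V$.

We also need the weaker topology $\mathscr T$ which $Z$ inherits from $L^2(a,b)\times V'$. On $\mathscr U_{ad}$ it is the topology of uniform convergence.

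**Lemma 1.1.**

(i) *The mappings $\alpha\mapsto G_\alpha,S_\alpha,q_\alpha$ are of class $C^1$ on $\mathscr U_{ad}$, with bounded derivatives. The mappings $\lambda(\cdot)$ and $w(\cdot)$ are Lipschitz continuous in the $W^{1,\infty}$-norm.*

(ii) *If $\alpha_n\to\alpha$ uniformly, then $G_{\alpha_n}\lambda\to G_\alpha\lambda$ and $S_{\alpha_n}v\to S_\alpha v$ in norm for all $\lambda\in V'$, $v\in V$. Moreover, $\lambda(\alpha_n)\to\lambda(\alpha)$ in $V'$.*

*Proof.* Transport the linear problems to $\hat\Omega$ by $F_\alpha$. The function space and the trace become independent of $\alpha$. The forms are uniformly coercive, and their coefficients and the data are smooth functions of $(x,\alpha(x_1),\alpha'(x_1))$. This gives the first assertion. By monotonicity in (1.2),
$$\|\lambda(\tilde\alpha)-\lambda(\alpha)\|_*\le c\,\|(G_{\tilde\alpha}-G_\alpha)\lambda(\alpha)-(q_{\tilde\alpha}-q_\alpha)\|,\tag{1.3}$$
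which completes (i).

For (ii), let $\ell_n$ be the work on $\Omega(\alpha_n)$ of a fixed load and a fixed pressure from $L^2(a,b)$. Let $u_n$ solve the corresponding linear problem, and define $\ell,u$ in the same way on $\Omega(\alpha)$. The compactness argument with uniform extensions ([6, Chapter 7], [4, Section 2]) gives $\ell_n(u_n)\to\ell(u)$. Hence, for every smooth field $y$ vanishing near $\overline{\Gamma_u(\alpha)}$,
$$a_{\alpha_n}(u_n-y,u_n-y)=\ell_n(u_n)-2\ell_n(y)+a_{\alpha_n}(y,y)\to a_\alpha(u-y,u-y).$$
The limit can be made arbitrarily small by the choice of $y$. Also $\operatorname{tr}_{\alpha_n}y\to\operatorname{tr}_\alpha y$ in $V$, since these functions are equi-Lipschitz and converge uniformly. The uniform trace inequality now yields $\operatorname{tr}_{\alpha_n}u_n\to\operatorname{tr}_\alpha u$ in $V$.

Thus $q_{\alpha_n}\to q_\alpha$ and, by density, $G_{\alpha_n}\lambda\to G_\alpha\lambda$ for all $\lambda\in V'$. The rest follows from (1.3) and the identity $S_{\alpha_n}-S_\alpha=S_{\alpha_n}(G_\alpha-G_{\alpha_n})S_\alpha$. $\square$

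To a functional $E$ on $Z$ and a load there corresponds the problem
$$\text{minimize } J(\alpha)=E(\alpha,\lambda(\alpha))\text{ over }\mathscr U_{ad}.\tag{$\mathbb P$}$$
By Lemma 1.1 (ii) and the Arzelà–Ascoli theorem, it has a solution whenever $E$ is $\mathscr T$-continuous.

**Definition 1.1.** A functional $E\in C^1(Z)$ is *regular* if $J\in C^1(\mathscr U_{ad})$ for every load.

## 2. Sensitivity analysis

For $z=(\alpha,\lambda)\in Z$ and $v\in V$ define the *defect*
$$d(z;v)=\sup\{|s_\alpha(v,\varphi)|\mid\varphi\in N(\lambda),\ \|\varphi\|\le1\}.$$
It is a seminorm in $v$, and $d(z;v)\le M\|v\|$.

Suppose that $\psi=\varphi_1-\varphi_2$ with $\varphi_1,\varphi_2\in N(\lambda)$. Then $0\le\psi^+\le\varphi_1$ and $0\le\psi^-\le\varphi_2$, so that $\psi^\pm\in N(\lambda)$. Therefore
$$|s_\alpha(v,\psi)|\le2\,d(z;v)\|\psi\|\qquad\forall\psi\in N(\lambda)-N(\lambda).\tag{2.1}$$

**Theorem 2.1.** *Let $E\in C^1(Z)$ satisfy $d(z;D_\lambda E(z))=0$ for all $z\in Z$. Then $E$ is regular and*
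$$J'(\alpha)\beta=D_\alpha E\,\beta+s_\alpha\big(D_\lambda E,\ q'_\alpha\beta-(G'_\alpha\beta)\lambda(\alpha)\big),\tag{2.2}$$
*where the derivatives of $E$ are taken at $(\alpha,\lambda(\alpha))$.*

*Proof.* Let $0<t_n=\|\alpha_n-\alpha\|_{W^{1,\infty}}\to0$. Denote the solutions of (1.2) by $\lambda_n,w_n$ and $\lambda,w$, and put $v=D_\lambda E(\alpha,\lambda)$. By Lemma 1.1, the sequence $\xi_n=(w_n-w)/t_n$ is bounded in $V$, and
$$\langle\lambda,w_n\rangle+\langle\lambda_n,w\rangle=-\langle\lambda_n-\lambda,w_n-w\rangle=O(t_n^2).$$
Both terms on the left are non-negative. Since $0\le\xi_n^\pm\le(w_n+w)/t_n$ and $\langle\lambda,w\rangle=0$, we obtain $\langle\lambda,\xi_n^\pm\rangle\to0$. All weak cluster points of $\xi_n^\pm$ thus belong to $N(\lambda)$. Consequently $s_\alpha(v,\xi_n)\to0$.

Now
$$\langle\lambda_n-\lambda,v\rangle=s_\alpha\big(v,\ t_n\xi_n+q_{\alpha_n}-q_\alpha-(G_{\alpha_n}-G_\alpha)\lambda_n\big).$$
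Inserting this into the first order expansion of $E$, we see that $J$ has the Fréchet derivative (2.2). This derivative is continuous by Lemma 1.1 (i). $\square$

The next lemma is a partial converse.

**Lemma 2.1.** *Let $E\in C^1(Z)$ and let $\alpha_0$ be an interior smooth shape. Suppose that $J$ is Gâteaux differentiable at $\alpha_0$ for every load. Then, for every non-negative $\lambda\in C^\infty([a,b])$,*
$$s_{\alpha_0}(D_\lambda E(\alpha_0,\lambda),\varphi)=0\qquad\forall\varphi\in N(\lambda).\tag{2.3}$$

*Proof.* We omit the index $\alpha_0$ and put $v=D_\lambda E(\alpha_0,\lambda)$.

(i) *Choice of loads.* Let $r=x_2-\alpha_0(x_1)$ and $\nu=(\alpha_0',-1)$. Consider fields
$$y=\zeta(r)\big(y^0(x_1)+ry^1(x_1)+r^2y^2(x_1)\big),$$
where $\zeta=1$ near $0$ and the support of $\zeta$ is so small that $y=0$ near $\Gamma_u$. Let $\sigma(y)$ denote the stress. The matrix $(c_{ijkl}\nu_j\nu_l)$ is invertible. Hence, choosing $y^0,y^1,y^2$ in turn, we can prescribe arbitrary smooth values of $y$, $\sigma(y)\nu$ and $\operatorname{div}\sigma(y)$ on $\Gamma(\alpha_0)$.

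Let $L[y]$ be the load formed by the body force $-\operatorname{div}\sigma(y)$ and the traction of $y$ on the three straight sides. Choose two such fields $u,y$ with
$$u=(0,-\alpha_0),\quad\sigma(u)\nu=(0,\lambda),\qquad y=0,\quad\sigma(y)\nu=0,\quad-\operatorname{div}\sigma(y)=e$$
on $\Gamma(\alpha_0)$, where $e=(0,1)$. For the load $L[u]+kL[y]$, $k>0$, we have $\lambda(\alpha_0)=\lambda$ and $w(\alpha_0)=0$.

(ii) *Variation of the shape.* Let $\alpha_t=\alpha_0+t\beta$ with $\beta\in C_0^\infty(a,b)$. The stress $\sigma(y)$ vanishes on $\Gamma(\alpha_0)$. Differentiating along this curve, we find that $(\partial_2\sigma(y))\nu=-\operatorname{div}\sigma(y)=e$ there. Thus on $\Gamma(\alpha_t)$ the trace of $y$ is $O(t^2)$ in $W^{1,\infty}$, and its traction per unit $dx_1$ is $t\beta e+O(t^2)$ in $L^\infty$.

The displacement caused by $L[y]$ in $\Omega(\alpha_t)$ equals $y$ minus the displacement caused by this traction. Hence $kL[y]$ contributes $ktG\beta+O(t^2)$ to $q_{\alpha_t}$.

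Let $\Pi$ be the projection onto $\Lambda$ in the norm $\|\cdot\|_{-1/2,\alpha_0}$. By (1.2),
$$\lambda(\alpha_t)=\Pi\big(Sq_{\alpha_t}-S(G_{\alpha_t}-G)\lambda(\alpha_t)\big)=\Pi\big(\lambda+t(h(\beta)+k\beta)+o(t)\big),$$
where $h$ is linear and independent of $k$.

At a point of a closed convex set in a Hilbert space, the directional derivative of the projection is the projection onto the tangent cone [12]. Let $T$ be the tangent cone of $\Lambda$ at $\lambda$, and put $\Phi(f)=\langle\Pi_Tf,v\rangle$. We obtain
$$J'(\alpha_0;\beta)=D_\alpha E\,\beta+\Phi(h(\beta)+k\beta).$$

(iii) *Conclusion.* The last term is linear in $\beta$ for each $k$, while $\Phi$ is Lipschitz continuous and positively homogeneous. Divide by $k$ and let $k\to\infty$. It follows that $\Phi$ is linear on $C_0^\infty(a,b)$, hence on $V'$.

On $T$, whose span is dense, $\Phi$ agrees with $\langle\cdot,v\rangle$. So the two agree everywhere. If $\varphi\in N(\lambda)$, then $\Pi_T(-S\varphi)=0$, and therefore $\langle S\varphi,v\rangle=0$. $\square$

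**Example 2.1.** For a target $\lambda_d\in V'$ let
$$E_d(\alpha,\lambda)=\tfrac12\|\lambda-\lambda_d\|_{-1/2,\alpha}^2 .$$
Then $s_\alpha(D_\lambda E_d,\varphi)=\langle\lambda-\lambda_d,\varphi\rangle$. If $\lambda_d=0$, Theorem 2.1 shows that $E_d$ is regular, as is every $C^1$ function of $\alpha$ and $E_d$. This is the phenomenon observed in [4]. If $\lambda_d\ne0$, then (2.3) fails at $\lambda=0$, so $E_d$ is not regular.

## 3. Construction of regular cost functionals

For a $\mathscr T$-open set $D\subset Z$, let $\mathscr C(D)$ be the set of all $E\in C^1(D)$ for which $E$ and $D_\lambda E$ are $\mathscr T$-continuous. Lemma 1.1 shows that $E_d\in\mathscr C(Z)$. Our main result reads as follows.

**Theorem 3.1.** *Consider the frictionless problem of Section 1, and let $0<\varepsilon<1$.*

(i) *For every $\lambda_d\in V'$ there is a regular $E\in\mathscr C(Z)$ such that*
$$(1-\varepsilon)E_d\le E\le(1+\varepsilon)E_d\quad\text{on }Z.$$

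(ii) *For every $\mathscr T$-continuous $E_0$ there is a regular $E\in\mathscr C(Z)$ with $|E-E_0|\le\varepsilon$ on $Z$.*

The proof needs two lemmas. The first one removes most of the defect of a linear functional by a uniformly small correction.

**Lemma 3.1.** *Let $v\in V$ and $\varepsilon>0$. There are $\Psi_k\in\mathscr C(Z)$, $k=1,2,\dots$, such that:*

(i) $\sup_Z(|\Psi_k|+\|D_\alpha\Psi_k\|)\to0$ *as* $k\to\infty$;

(ii) $d(z;v-D_\lambda\Psi_k(z))\le\varepsilon$ *for all $z$ and $k$;*

(iii) *if $z_l\to z$ in $\mathscr T$ and $k_l\to\infty$, then*
$$\limsup_{l\to\infty}\|D_\lambda\Psi_{k_l}(z_l)\|\le\frac4m\,d(z;v)+\varepsilon .$$

*Proof.* Put $\rho=M\|v\|^2$. Choose $\delta>0$ and then an integer $n\ge1$ such that
$$\sqrt{\rho\delta}\le\varepsilon/2,\qquad(1+M)\sqrt{\rho/\delta}\,\big(2n^{-1}+n^{-1/2}\big)\le\varepsilon/2.\tag{3.1}$$

*Step 1: an auxiliary problem.* For $z=(\alpha,\lambda)\in Z$ and $p=(p_1,p_2)$ with $p_1,p_2>0$, define
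$$R(z;p)=\min_{\varphi\in V_+\times V_+}\Big\{\tfrac12|v-\varphi_1+\varphi_2|_\alpha^2+\tfrac\delta2\|\varphi\|^2+\langle\lambda,p_1\varphi_1+p_2\varphi_2\rangle\Big\},$$
where $\|\varphi\|^2=\|\varphi_1\|^2+\|\varphi_2\|^2$. Let $\varphi=\varphi(z;p)$ be the minimizer and put $\psi=\varphi_1-\varphi_2$. Comparison with the zero pair gives
$$0\le2R=|v-\psi|_\alpha^2+\delta\|\varphi\|^2+2\langle\lambda,p_1\varphi_1+p_2\varphi_2\rangle\le|v|_\alpha^2\le\rho.\tag{3.2}$$

The minimized functional is $\delta$-strongly convex. By Lemma 1.1 (ii), its gradient at a fixed pair is $\mathscr T$-continuous in $z$. Hence the minimizer is $\mathscr T$-continuous as well. Using each of the minimizers at two nearby points as a competitor at the other point, we get $R(\cdot\,;p)\in\mathscr C(Z)$ and
$$D_\lambda R=p_1\varphi_1+p_2\varphi_2,\qquad D_\alpha R\,\beta=\tfrac12\langle(S'_\alpha\beta)(v-\psi),v-\psi\rangle.\tag{3.3}$$
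In particular, $R$ and $D_\alpha R$ are bounded independently of $z$ and $p$.

*Step 2: properties of the minimizer.* Let $\xi\in N(\lambda)$. Adding $t\xi$, $t>0$, to $\varphi_1$ or to $\varphi_2$ leaves the last term in the definition of $R$ unchanged. Minimality therefore gives
$$-\delta(\varphi_2,\xi)\le s_\alpha(v-\psi,\xi)\le\delta(\varphi_1,\xi).$$
By (3.2) and (3.1),
$$d(z;v-\psi)\le\sqrt{\rho\delta}\le\varepsilon/2.\tag{3.4}$$

Next, let $z_l\to z$ in $\mathscr T$ and let both components of $p^{(l)}$ tend to infinity. We claim that
$$\ell:=\limsup_{l\to\infty}\|\psi(z_l;p^{(l)})\|\le\frac4m\,d(z;v).\tag{3.5}$$
Pass to a subsequence along which these norms tend to $\ell$ and the minimizers converge weakly to some $\bar\varphi$. By (3.2), $\bar\varphi_1,\bar\varphi_2\in N(\lambda)$. Again by (3.2), $m\|\psi\|^2\le2s_{\alpha_l}(v,\psi)$ at $z_l$. Lemma 1.1 (ii) and (2.1) now yield
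$$m\ell^2\le2s_\alpha(v,\bar\varphi_1-\bar\varphi_2)\le4\,d(z;v)\,\ell,$$
which proves (3.5).

Finally, suppose that $p\le\tilde p$ componentwise. Since $\lambda\ge0$, strong convexity gives
$$R(z;\tilde p)-R(z;p)\ge\tfrac\delta2\|\varphi(z;\tilde p)-\varphi(z;p)\|^2.\tag{3.6}$$

*Step 3: definition of $\Psi_k$.* We want a functional whose gradient is close to $\varphi_1-\varphi_2$, whereas (3.3) provides only positive combinations. We therefore let the two weights dominate in turn. For $j=0,\dots,2n-1$ put
$$p^j=kn^j(n,1)\quad(j\text{ even}),\qquad p^j=kn^j(1,n)\quad(j\text{ odd}),$$
and define
$$\Psi_k(z)=\frac1n\sum_{j=0}^{2n-1}\frac{(-1)^j}{kn^{j+1}}\,R(z;p^j).$$
Assertion (i) follows from Step 1.

Write $\varphi^j,\psi^j$ for the functions corresponding to $p^j$. By (3.3),
$$D_\lambda\Psi_k=\frac1n\sum_{i=0}^{n-1}\psi^{2i}+r_k,\qquad r_k=\frac1n\sum_{i=0}^{n-1}\Big(\varphi_2^{2i}-\varphi_2^{2i+1}+\frac{\varphi_2^{2i}-\varphi_1^{2i+1}}{n}\Big).$$
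Since $p^j\le p^{j+1}$, the inequalities (3.6) can be summed. Together with (3.2) they give
$$\sum_j\|\varphi^{j+1}-\varphi^j\|^2\le\rho/\delta.$$
The Cauchy–Schwarz inequality, (3.2) and (3.1) then show that $(1+M)\|r_k\|\le\varepsilon/2$. Thus (ii) follows from (3.4), and (iii) from (3.5). $\square$

The second lemma patches these corrections together. The new defect is as small as we please, while the change of the gradient is controlled by the old defect.

**Lemma 3.2.** *Let $E\in\mathscr C(D)$. Let $\omega\ge0$ and $\eta>0$ be $\mathscr T$-continuous functions on $D$, and suppose that $d(z;D_\lambda E(z))\le\omega(z)$. Then there is $\tilde E\in\mathscr C(D)$ such that, on $D$,*
$$|\tilde E-E|+\|D_\alpha(\tilde E-E)\|\le\eta,\qquad\|D_\lambda(\tilde E-E)\|\le\frac4m\,\omega+\eta,\qquad d(\cdot\,;D_\lambda\tilde E)\le\eta .$$

*Proof.* Fix $z_0\in D$ and apply Lemma 3.1 with $v=D_\lambda E(z_0)$ and $\varepsilon=\eta(z_0)/4$. There is a $\mathscr T$-neighbourhood $W\subset D$ of $z_0$ on which $\eta\ge\eta(z_0)/2$ and, for all large $k$,
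$$\|D_\lambda\Psi_k\|\le\frac4m\,\omega+\frac\eta2,\qquad d(\cdot\,;D_\lambda E-D_\lambda\Psi_k)\le\frac\eta2.\tag{3.7}$$
Indeed, a failure of the first inequality along sequences $z_l\to z_0$, $k_l\to\infty$ would contradict (iii). The second inequality follows from (ii) and the continuity of $D_\lambda E$.

The space $X=L^2(a,b)\times V'$ is a separable Hilbert space. Choose $\theta\in C^1(X;[0,1])$ with a bounded derivative, equal to $1$ near $z_0$, and with $Z\cap\operatorname{supp}\theta\subset W$. By separability, there are countably many points $z_1,z_2,\dots$ such that the interiors of the corresponding sets $\{\theta_i=1\}$ cover $D$. The functions
$$\chi_i=\theta_i\prod_{l<i}(1-\theta_l)$$
form a locally finite partition of unity on $D$, and each has a bounded derivative.

From the sequence associated with $z_i$, select a member $\Psi^i$ which satisfies (3.7) and
$$(1+M)\big(1+\sup\|D_\alpha\chi_i\|+\sup\|D_\lambda\chi_i\|\big)\sup\big(|\Psi^i|+\|D_\alpha\Psi^i\|\big)\le2^{-i-2}\eta(z_i).$$
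This is possible by Lemma 3.1 (i). On $Z\cap\operatorname{supp}\chi_i$ the right-hand side is at most $2^{-i-1}\eta$.

Put $\tilde E=E-\sum_i\chi_i\Psi^i$. The first required estimate is immediate. Further,
$$D_\lambda\tilde E=\sum_i\chi_i\,(D_\lambda E-D_\lambda\Psi^i)-\sum_i\Psi^iD_\lambda\chi_i .$$
Both the norm and the defect of the last sum are at most $\eta/2$. The other two estimates follow from (3.7), because $d(z;\cdot)$ is a seminorm. $\square$

*Proof of Theorem 3.1.* We iterate the correction, in the manner of Nash's construction of $C^1$ isometric embeddings [9].

Let $E^0\in\mathscr C(D)$, $\omega$ and $\eta$ satisfy the assumptions of Lemma 3.2. Obtain $E^n$ from $E^{n-1}$ by that lemma, with the tolerance $2^{-n}\eta$. For $n\ge2$ the old defect is at most $2^{1-n}\eta$. Hence the $E^n$ and their derivatives converge locally uniformly in $\mathscr T$. The limit $E$ belongs to $\mathscr C(D)$, has zero defect, and satisfies
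$$|E-E^0|+\|D_\alpha(E-E^0)\|\le\eta,\qquad\|D_\lambda(E-E^0)\|\le\frac4m(\omega+\eta)+\eta.\tag{3.8}$$

For (i), take
$$D=\{(\alpha,\lambda)\in Z\mid\lambda\ne\lambda_d\},\qquad E^0=E_d,\qquad\omega=\|\lambda-\lambda_d\|_*,\qquad\eta=\varepsilon E_d,$$
and put $E=0$ on $Z\setminus D$. By (3.8), as $\lambda\to\lambda_d$ we have
$$E=O(\|\lambda-\lambda_d\|_*^2),\qquad DE=O(\|\lambda-\lambda_d\|_*),$$
uniformly in $\alpha$. Thus $E\in\mathscr C(Z)$, with zero derivative on $Z\setminus D$. Its defect vanishes everywhere, and Theorem 2.1 shows that it is regular.

For (ii), use a partition of unity as above to form $E^0=\sum_i\chi_iE_0(z_i)\in\mathscr C(Z)$ with $|E^0-E_0|\le\varepsilon/2$. Then take $D=Z$, $\omega=M\|D_\lambda E^0\|$ and $\eta=\varepsilon/2$. $\square$

**Corollary 3.1.** *Let $E$ be as in Theorem 3.1 (i). For every load, $(\mathbb P)$ is a $C^1$ problem and has a solution. Each solution $\alpha^*$ satisfies*
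$$E_d(\alpha^*,\lambda(\alpha^*))\le\frac{1+\varepsilon}{1-\varepsilon}\min_{\alpha\in\mathscr U_{ad}}E_d(\alpha,\lambda(\alpha)).$$
*If some admissible shape produces the pressure $\lambda_d$, then the solutions of $(\mathbb P)$ are exactly the shapes which produce it.*

**Remark 3.1.** The functional $E$ does not depend on the load. It is obtained by an infinite process, and we do not propose it as a numerical method. The proof gives no modulus of continuity for $DE$. We do not know whether $DE$ can be made Lipschitz continuous.

## 4. Twice differentiable cost functionals

We now show that Theorem 3.1 fails in the class $C^2$.

**Theorem 4.1.** *Let $E\in C^1(Z)$, let $\alpha_0$ be an interior smooth shape, and let $E(\alpha_0,\cdot)\in C^2(\Lambda)$. If $J$ is Gâteaux differentiable at $\alpha_0$ for every load, then $E(\alpha_0,\lambda)$ depends only on $\|\lambda\|_{-1/2,\alpha_0}$.*

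Again we omit the index $\alpha_0$. For $0<\delta<1/16$, fix a smooth $1$-periodic function $\theta\ge0$ which has mean value $1$ and vanishes on $[\delta,1-\delta]$.

Call an operator $B$ on $V$ *local on* an open interval $I\subset(a,b)$ if $\operatorname{supp}B\varphi\subset\operatorname{supp}\varphi$ for all $\varphi\in C_0^\infty(I)$. We first describe such operators. The argument includes an elementary case of Peetre's theorem on local operators.

**Lemma 4.1.** *Let $B$ be a bounded operator on $V$ which is self-adjoint with respect to $s$.*

(i) *If $B$ is local on $I$, then there is a constant $\kappa_I$ such that $B\varphi=\kappa_I\varphi$ for all $\varphi\in C_0^\infty(I)$.*

(ii) *Let $\delta$ be small enough, depending only on $M/m$ and $b-a$. If $B$ is local on two intervals $I,I'$ of length $(1-2\delta)\ell$ separated by a gap of length $2\delta\ell$, then $\kappa_I=\kappa_{I'}$.*

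*Proof.* (i) For an open set $O\subset I$, let $V_O$ be the closure of $C_0^\infty(O)$ in $V$. Each $V_O$ is invariant under $B$. By self-adjointness, it is also invariant under every spectral projection $Q$ of $B|_{V_I}$. Hence $Q$ is local on $I$.

We may therefore define $\mu\in H^{1/2}_{loc}(I)$ by putting $\mu=Q\chi$ on the interior of $\{\chi=1\}$, for $\chi\in C_0^\infty(I)$. Then $Q\varphi=\mu\varphi$ on every open set where $\varphi$ is locally constant.

Given $\varphi\in C_0^\infty(I)$, put
$$\varphi_n(x)=\varphi\Big(\int_0^x\theta(nt)\,dt\Big).$$
For large $n$ these functions belong to $C_0^\infty(I)$. They are equi-Lipschitz and converge uniformly to $\varphi$, hence also in $V$. They are locally constant on the sets $O_n=\{x\mid nx\in(\delta,1-\delta)+\mathbb Z\}$, whose characteristic functions tend weakly-$*$ to $1-2\delta$. Passing to the limit in $1_{O_n}(Q\varphi_n-\mu\varphi_n)=0$, we get $Q\varphi=\mu\varphi$.

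This identity extends to $V_I$, and $Q^2=Q$ gives $\mu^2=\mu$. An integer-valued $H^{1/2}$ function on an interval is constant [2]. Thus every spectral projection is zero or the identity, which proves (i).

(ii) Suppose that $\kappa_I\ne\kappa_{I'}$. Then $V_I$ and $V_{I'}$ are $s$-orthogonal.

Let $x_0$ be the centre of the gap and $\xi=(x-x_0)/\ell$. Fix $f\in C_0^\infty(-\frac12,\frac12)$ with $f=1$ on $[-\frac14,\frac14]$. We can write
$$f(\xi)-f(\xi/(8\delta))=\varphi_1+\varphi_2,\qquad\varphi_1\in C_0^\infty(I),\quad\varphi_2\in C_0^\infty(I').$$
The $H^{1/2}(\mathbb R)$-seminorm is invariant under dilations, so $\|\varphi_1+\varphi_2\|$ is bounded independently of $\delta$ and $\ell$. On the other hand,
$$\|\varphi_1-\varphi_2\|^2\ge\int_{4\delta}^{1/4}\!\!\int_{4\delta}^{1/4}\frac{4\,d\xi\,d\xi'}{(\xi+\xi')^2}\to\infty\qquad\text{as }\delta\to0 .$$
Orthogonality gives $|\varphi_1+\varphi_2|_{\alpha_0}=|\varphi_1-\varphi_2|_{\alpha_0}$. For small $\delta$ this contradicts (1.1). $\square$

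*Proof of Theorem 4.1.* We use only (2.3) and the $C^2$ regularity. Fix $\delta$ as in Lemma 4.1 (ii). Put $v(\lambda)=D_\lambda E(\alpha_0,\lambda)$ and $B(\lambda)=Dv(\lambda)S$. Since the second derivative is symmetric, $B(\lambda)$ is $s$-self-adjoint and
$$s(Dv(\lambda)\nu,\varphi)=\langle\nu,B(\lambda)\varphi\rangle\qquad\forall\nu\in V',\ \varphi\in V.\tag{4.1}$$

(i) *Pressures vanishing on an interval.* Let $\lambda\ge0$ be smooth and vanish on $I$. Take $\varphi\in C_0^\infty(I)$ and a smooth $\nu\ge0$ with disjoint supports. Then $\varphi^\pm\in N(\lambda+t\nu)$ for $t\ge0$, and (2.3) gives $s(v(\lambda+t\nu),\varphi)=0$. Differentiation at $t=0$ yields $\langle\nu,B(\lambda)\varphi\rangle=0$. Hence $B(\lambda)$ is local on $I$.

(ii) *Approximation by pressures with many holes.* Now fix a smooth positive $\lambda$ and put
$$\lambda_{n,y}(x)=\theta(nx-y)\lambda(x),\qquad y\in[0,1].$$
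Since $L^2\subset V'$ is compact, $\lambda_{n,y}\to\lambda$ in $V'$, uniformly in $y$. Consequently
$$\omega_n:=\sup_y\|B(\lambda_{n,y})-B(\lambda)\|\to0 .$$

By *holes* we mean those components of $\{x\in\mathbb R\mid nx-y\in(\delta,1-\delta)+\mathbb Z\}$ which lie in $(a,b)$. By (i) and Lemma 4.1, $B(\lambda_{n,y})$ acts on the test functions of all holes as multiplication by one number $\kappa_{n,y}$.

For large $n$ the holes cover more than half of $(a,b)$. Any two such patterns therefore overlap, so that
$$|\kappa_{n,y}-\kappa_{n',y'}|\le\omega_n+\omega_{n'}.$$
Thus $\kappa_{n,y}$ converges to a number $\kappa$, uniformly in $y$.

In what follows, $x_0$ ranges over a compact subset of $(a,b)$, and all estimates as $r\to0$ are uniform in $x_0$. The interval $(x_0-r,x_0+r)$ lies in a hole with $n=\lfloor1/(4r)\rfloor$ and a suitable $y$. Hence
$$\|(B(\lambda)-\kappa)\varphi\|\le o(1)\|\varphi\|\qquad\forall\varphi\in C_0^\infty(x_0-r,x_0+r).\tag{4.2}$$

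(iii) *One small hole.* Choose $\varphi\in C_0^\infty(-1,1)$ with $\int\varphi=1$. Choose $\chi\in C_0^\infty(\mathbb R)$ with $\chi\le1$, $\chi=1$ on $[-1,1]$ and $\int\chi=0$. Put
$$\varphi_r(x)=\varphi\Big(\frac{x-x_0}r\Big),\qquad\chi_r(x)=\chi\Big(\frac{x-x_0}r\Big),\qquad\nu_r=\chi_r\lambda .$$
Then $\|\varphi_r\|=O(1)$.

We also have $\|\nu_r\|_*=O(r)$. Indeed, if $\psi_I$ is the mean of $\psi\in V$ over an interval $I$, then $\int_I|\psi-\psi_I|^2\le|I|\,\|\psi\|^2$. As $\int\chi_r=0$, this gives $\|\chi_r\|_*=O(r)$. The remainder $\chi_r(\lambda-\lambda(x_0))$ is $O(r^{3/2})$ in $L^2$.

The function $\lambda-\nu_r$ is smooth, non-negative and zero on the support of $\varphi_r$. By (2.3), (4.1) and (4.2),
$$\begin{aligned}0=s(v(\lambda-\nu_r),\varphi_r)&=s(v(\lambda),\varphi_r)-\langle\nu_r,B(\lambda)\varphi_r\rangle+o(r)\\&=\langle Sv(\lambda)-\kappa\lambda,\varphi_r\rangle+o(r).\end{aligned}$$
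After division by $r$, this says that the mollifications of the distribution $Sv(\lambda)-\kappa\lambda$ tend to zero locally uniformly. Therefore
$$v(\lambda)=\kappa(\lambda)\,G\lambda\qquad\text{for every smooth positive }\lambda.\tag{4.3}$$

(iv) *Conclusion.* Two smooth positive functions with the same norm $\|\cdot\|_{-1/2,\alpha_0}$ are joined by the curve of their convex combinations, rescaled to have that norm. By (4.3), $E$ is constant along this curve. Density and continuity complete the proof. $\square$

**Corollary 4.1.** *Let $0\ne\lambda_d\in\Lambda$ and let $\alpha_0$ be an interior smooth shape. If $E$ is regular and $\lambda_d$ is the only minimizer of $E(\alpha_0,\cdot)$, then $E(\alpha_0,\cdot)\notin C^2(\Lambda)$.*

**Remark 4.1.** Theorem 4.1 has no literal analogue on a fixed mesh. There, any smooth function with compact support in the open orthant of discrete pressures gives a smooth problem. Step (ii) uses the fact that $\Lambda$ has no such interior. The theorem also requires differentiability for all loads, and it makes no claim about a single prescribed load.

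We finish with a given friction, with a positive bound $g\in C^\infty([a,b])$. The contact stress now belongs to
$$\mathbf\Lambda=\{(\lambda_1,\lambda_2)\in L^2(a,b)\times\Lambda\mid|\lambda_1|\le g\}\subset V'\times V'.$$
The operator $G_\alpha$ is replaced by a matrix $\mathbf G_\alpha=(G_\alpha^{il})$ with $G_\alpha^{22}=G_\alpha$. The state problem is (1.2) with both components of the trace and with
$$N(\lambda)=\{\varphi\in V\times V\mid\langle\tilde\lambda-\lambda,\varphi\rangle\ge0\ \ \forall\tilde\lambda\in\mathbf\Lambda\}$$
(see [4, Section 1]). The condition $G_\alpha^{12}\ne0$ means that some vertical contact force displaces $\Gamma(\alpha)$ horizontally.

**Theorem 4.2.** *Let $\alpha_0$ be an interior smooth shape with $G_{\alpha_0}^{12}\ne0$. Let $E\in C^1(\mathscr U_{ad}\times\mathbf\Lambda)$ and $E(\alpha_0,\cdot)\in C^2(\mathbf\Lambda)$. If $J$ is Gâteaux differentiable at $\alpha_0$ for every load, then $E(\alpha_0,\cdot)$ is constant.*

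*Proof.* Let $\lambda\in\mathbf\Lambda$ be smooth. The proof of Lemma 2.1, with $\sigma(u)\nu=\lambda$ and an arbitrary smooth vector field $e$, shows that $\beta\mapsto\Phi(\beta e)$ is linear on $C_0^\infty(a,b)$. In particular, $\Phi$ is additive on pairs of test fields with disjoint supports.

Any two test fields are limits in $V'\times V'$ of such pairs. To see this, multiply them by rapidly oscillating periodic functions with mean value $1$ and disjoint supports. Hence $\Phi$ is linear. As in Lemma 2.1, it follows that
$$(\mu_1,\mu_2):=\mathbf G^{-1}D_\lambda E$$
annihilates $N(\lambda)$.

Thus $\mu_1=0$ on every interval where $\lambda_1=g$ or $\lambda_1=-g$. Now let $\lambda_1/g$ be a step function with values $\pm1$. Mollifying it, we see that $\mu_1$ is supported in the finite set of jumps. An element of $V'$ with finite support is zero. Such $\lambda_1$ are dense in $\{|\lambda_1|\le g\}$ in the norm of $V'$, so $\mu_1=0$ throughout $\mathbf\Lambda$. Consequently
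$$D_{\lambda_1}E=G^{12}\mu_2,\qquad D_{\lambda_2}E=G\mu_2 .$$

For each smooth $\lambda_1$, the functional $E(\alpha_0,\lambda_1,\cdot)$ therefore satisfies (2.3). By the proof of Theorem 4.1 and continuity, $E$ depends on $\lambda_2$ only through its norm, and hence so does $D_{\lambda_1}E$. For smooth $\lambda_1$ and smooth positive $\lambda_2$, (4.3) gives $\mu_2=\kappa\lambda_2$, where $\kappa$ depends only on $\lambda_1$ and that norm.

Suppose that $\kappa\ne0$ at some such point. Then there is a fixed $\psi\in V$ such that
$$G^{12}\lambda_2=\|\lambda_2\|_{-1/2,\alpha_0}\,\psi$$
for all smooth positive $\lambda_2$. The left-hand side is additive and the norm is strictly convex, so $\psi=0$. By density $G^{12}=0$, a contradiction. Hence $D_\lambda E=0$ on a dense subset of $\mathbf\Lambda$, and $E(\alpha_0,\cdot)$ is constant. $\square$

## References

[1] *Benedict, R. L. and Taylor, J. E.*: Optimal design for elastic bodies in contact. In: Optimization of Distributed-Parameter Structures (Haug, E. J. and Céa, J., eds.). Sijthoff and Noordhoff, 1981.

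[2] *Brezis, H.*: How to recognize constant functions. Connections with Sobolev spaces. Russian Math. Surveys 57 (2002), 693–708.

[3] *Christof, C. and Wachsmuth, G.*: Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems. arXiv:2308.15289.

[4] *Haslinger, J.*: Contact shape optimization based on the reciprocal variational formulation. Appl. Math. 44 (1999), 321–358.

[5] *Haslinger, J. and Klarbring, A.*: Shape optimization in unilateral contact problems using generalized reciprocal energy as objective functional. Nonlinear Anal. 21 (1993), 815–834.

[6] *Haslinger, J. and Neittaanmäki, P.*: Finite Element Approximation for Optimal Shape, Material and Topology Design, 2nd edition. J. Wiley, Chichester, 1996.

[7] *Haslinger, J., Neittaanmäki, P. and Tiihonen, T.*: Shape optimization in contact problems based on penalization of the state inequality. Apl. Mat. 31 (1986), 54–77.

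[8] *Mignot, F.*: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. 22 (1976), 130–185.

[9] *Nash, J.*: $C^1$ isometric imbeddings. Ann. of Math. 60 (1954), 383–396.

[10] *Rauls, A.-T. and Wachsmuth, G.*: Generalized derivatives for the solution operator of the obstacle problem. arXiv:1806.05052.

[11] *Sokolowski, J. and Zolésio, J.-P.*: Introduction to Shape Optimization. Springer-Verlag, 1992.

[12] *Zarantonello, E. H.*: Projections on convex sets in Hilbert space and spectral theory. In: Contributions to Nonlinear Functional Analysis. Academic Press, New York, 1971, pp. 237–424.
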